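# Learning Safety Filters with a Secret Key for Unknown Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that learn a linear model online tighten their constraints by about $k^{-1/2}$ at time $k$. We ask whether this margin is needed to keep the probability of violating a polytopic constraint below $\delta$ at every step and for every nominal controller. The answer depends on whether the filter can keep a secret from that controller. We measure squared intervention over $T$ steps, in excess of that of a filter that knows the model. With known noise covariance and persistent excitation, the optimal rate for deterministic filters is $\sqrt T$. With private randomness, it is $1+\rho\sqrt T$. Both statements hold up to logarithmic factors, and $\rho$ is the largest correlation between the constrained and the unactuated components of the noise. For scalar and fully actuated systems $\rho=0$, so the cost of learning is polylogarithmic. The filter that attains this rate runs recursive least squares from a secret random initial estimate.

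## I. Introduction

A safety filter sits between a nominal controller and a system, and changes the nominal input as little as safety allows. If the model is learned online, the filter must allow for model error. Farokhi, Leong, Zamani, and Shames [1] tighten the constraints by a least-squares confidence radius and prove that each next state is safe with probability at least $1-\delta$. Under persistent excitation, the radius is of order $\sqrt{\log(k)/k}$.

This margin looks larger than the guarantee requires. A zero-mean error of size $k^{-1/2}$ changes a violation probability only by order $1/k$. However, the nominal controller is arbitrary, and it sees the states from which the filter learns. It may steer the system to where the learned model is too optimistic. On the other hand, in the architecture of [1], the controller is not shown the filtered input. We ask whether the filter can use this to hide its estimation error, even from a controller that knows the true model.

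In this paper, we determine when it can. We construct a filter with excess intervention $\tilde{\mathcal O}(1+\rho\sqrt T)$. We prove that the term $\rho\sqrt T$ is unavoidable, and that deterministic filters incur order $\sqrt T$ even when $\rho=0$.

Safe learning of constrained linear-quadratic control was studied in [2], [3]. Regret $\tilde{\mathcal O}(\sqrt T)$ is known for scalar systems [4] and, under per-step chance constraints, in any dimension [5]. The same rate appears in online optimization with unknown constraints that hold in expectation [6]. These works have different objectives from ours, but all use margins proportional to the estimation error. For safe linear bandits, the positive parts of regret and violation cannot both sum to $o(\sqrt T)$ [7]. That result does not apply here, since a chance constraint averages over the estimation error. Linear lower bounds under much stricter safety requirements appear in [8]. Adaptive conformal filters [9] control the long-run error frequency rather than the risk at each step.

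Several ideas behind our filter are established. Randomization limits the bias caused by adaptive use of data [10], [11], and private inputs are used to detect attacks [12]. Recursive residuals are independent of the least-squares estimate [13], and adaptive stochastic approximation has logarithmic cumulative squared error [14]. The closest mechanism we know is the secrecy of Gaussian feedback coding [15]. To our knowledge, its use for safety, the resulting separation, and the role of $\rho$ are new.

Section II states the problem and Section III gives a deterministic baseline. Section IV presents the keyed filter and the lower bounds. Section V treats unknown covariance, and Section VI concludes.

*Notation.* We write $\|x\|_S^2=x^\top Sx$. The pseudoinverse of $B\in\mathbb R^{n\times m}$ is $B^+$, and $\sigma_{\min}(B)$ is the least of its $\min(n,m)$ singular values. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the dimensions, the safety set, and the data in Assumption 1.

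## II. Problem Formulation

Consider
$$x[k+1]=Ax[k]+Bu[k]+w[k],\qquad x[0]=0,$$
with $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, and i.i.d. noise $w[k]\sim\mathcal N(0,W)$. The matrix $\Theta=[A\ B]$ is unknown. Write $z[k]=(x[k],u[k])$. Until Section V, $W\succ0$ is known and we use coordinates in which $W=I$. Unlike [1], we do not constrain the input.

The safety set is $\mathcal X=\{x\mid Hx\le h\}$, where $H\neq0$ has row space $\mathcal R$. The risk of a mean next state $\mu$ is
$$f(\mu):=\mathbb P\{\mu+w[k]\notin\mathcal X\}.$$

**Assumption 1.** The following are known.

- a: A level $\delta\in(0,1/2)$ and a point $\mu_0$ with $\delta_0:=f(\mu_0)<\delta$.
- b: Constants $s,b>0$ such that $\Theta$ lies in
$$\mathcal M(s,b):=\{[A\ B]\mid \|[A\ B]\|_F\le s,\ \sigma_{\min}(B)\ge b,\ \|B^\top y\|\ge b\|y\|\ \ \forall y\in\mathcal R\}.$$

Thus the input can move the constrained outputs in one step. For $B$ of full rank, this covers any half-space with $HB\ne0$, and any polytope when $\operatorname{rank}B=n$.

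A *nominal controller* computes $\bar u[k]$ from $x[0],\dots,x[k]$ and its own random seed. It may be designed with knowledge of $\Theta$ and of the filter's algorithm. A *filter* computes $u[k]$ from the states and nominal inputs up to time $k$, and possibly from private randomness.

The guarantee in [1] is subject to feasibility of a tightened program. We make such exceptions explicit and charge for them: a filter may raise an *alarm*, in which case $u[k]=\bar u[k]$.

**Definition 1.** A filter is *safe* if, for every $\Theta\in\mathcal M(s,b)$, every nominal controller, and every $k$,
$$\mathbb P\{\text{no alarm at }k,\ x[k+1]\notin\mathcal X\}\le\delta .$$

Let $u^\circ[k]$ be the projection of $\bar u[k]$ onto the convex set $\{u\mid f(Ax[k]+Bu)\le\delta\}$. The *excess intervention* is
$$R_T:=\mathbb E\sum_{k<T}r_k,\qquad r_k:=\begin{cases}\|u[k]-\bar u[k]\|^2-\|u^\circ[k]-\bar u[k]\|^2,&\text{no alarm},\\ 1,&\text{alarm}.\end{cases}$$
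Let $M_T$ denote the expected number of alarms before time $T$.

**Problem 1.** Find the smallest growth rate of $R_T$ over safe filters, with and without private randomness.

The answer involves
$$\rho=\rho(B):=\max\{y^\top\nu\mid y\in\mathcal R,\ B^\top\nu=0,\ \|y\|\le1,\ \|\nu\|\le1\}.$$
If $B^\top\nu=0$, a controller that knows $A$ can read $\nu^\top w[k]$ from the states, whatever the input. So $\rho$ measures how much of the constrained noise cannot be hidden. In general coordinates, $\rho=0$ exactly when $\operatorname{range}(WH^\top)\subseteq\operatorname{range}(B)$.

## III. Preliminary Results

Divide time into epochs $[N,2N)$, where $N$ is a power of two. Within an epoch, set
$$L:=\log N,\qquad \varepsilon:=L^4/\sqrt N .$$
With sums over the preceding epoch $[N/2,N)$, compute
$$V=I+\sum_t z[t]z[t]^\top,\qquad \hat\Theta=[\hat A\ \hat B]=\Big(\sum_t x[t+1]z[t]^\top\Big)V^{-1}.$$
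The epoch is *accepted* if $N\ge N_0$, $\hat\Theta\in\mathcal M(2s,b/2)$, and
$$(N/L)I\preceq V\preceq N^2I.\tag{1}$$
Here $N_0$ is a sufficiently large constant, and all estimates below assume $N\ge N_0$.

Our filters raise an alarm exactly when $k$ is not in an accepted epoch or $\|(x[k],\bar u[k])\|>L$. They therefore test the excitation and boundedness that [1] assumes.

**Proposition 1.** There is an event $\mathcal E$, determined at time $N$ and of probability at least $1-ne^{-L^2}$, on which (1) implies $\|\hat\Theta-\Theta\|_F\le L^2/\sqrt N$.

*Proof.* See Appendix II. ∎

At steps without an alarm, we follow [1] and compute a tightened projection:
$$\hat u[k]=\arg\min_u\|u-\bar u[k]\|^2\quad\text{s.t.}\quad f(\hat Ax[k]+\hat Bu)\le\delta-\varepsilon.\tag{2}$$
Write $\hat z[k]=(x[k],\hat u[k])$.

**Proposition 2.** The deterministic filter $u[k]=\hat u[k]$ is safe, and $R_T\le M_T+C\sqrt T\log^5T$ for $T\ge2$.

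*Proof.* See Appendix IV. ∎

## IV. Keyed Safety Filter

The mechanism is visible in the example $x[k+1]=\theta+u[k]+w[k]$. Apply $u[k]=-\eta_k$, where $\eta_{k+1}=\eta_k+x[k+1]/(k+2)$ and $\eta_0=\xi$. Then
$$\eta_k-\theta=\frac{\xi+\sum_{t<k}w[t]-\theta}{k+1}.$$
If $\xi$ is public, an observer who knows $\theta$ can compute this error, which is of order $k^{-1/2}$. If $\xi\sim\mathcal N(0,1)$ is secret, the states reveal only the differences $w[t]-\xi$. These are jointly independent of $\xi+\sum_{t<k}w[t]$. The observer's best prediction of the error is then $-\theta/(k+1)$.

We now use this to give back the margin in (2). At the start of each accepted epoch, draw a fresh private *key* $\xi\sim\mathcal N(0,I_{n(n+m)})$ and set
$$\eta_N=\xi,\qquad S_N=I,\qquad \chi=\rho(\hat B)+L^2\varepsilon .$$
If there is an alarm or $\hat u[k]=\bar u[k]$, apply $\bar u[k]$ and leave $\eta,S$ unchanged. Otherwise, call $k$ an *intervention step* and compute
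$$G_k=\|\nabla f(\hat\Theta\hat z[k])\|,\qquad y_k=\frac{\nabla f(\hat\Theta\hat z[k])}{G_k},\qquad v_k=\frac{\hat B^+y_k}{\|\hat B\hat B^+y_k\|^2},$$
$$\phi_k=L^{-2}\,\hat z[k]\otimes y_k,\qquad \ell_k=\phi_k^\top S_k^{-1}\phi_k,\qquad e_k=L^{2/3}\chi\sqrt{\ell_k}+L(\varepsilon^2+\ell_k).$$
Apply
$$u[k]=\hat u[k]+\tau_kv_k,\qquad \tau_k=\varepsilon/G_k-e_k-\phi_k^\top\eta_k .\tag{3}$$
Then update $S_{k+1}=S_k+\phi_k\phi_k^\top$ and
$$\eta_{k+1}=\eta_k+S_{k+1}^{-1}\phi_k\big(y_k^\top(x[k+1]-\hat\Theta\hat z[k])-\varepsilon/G_k+e_k\big).\tag{4}$$

This is recursive least squares for $\vartheta:=L^2\operatorname{vec}(\Theta-\hat\Theta)$. Note that $\phi_k^\top\vartheta=y_k^\top(\Theta-\hat\Theta)\hat z[k]$ is the prediction error normal to the constraint. The three terms of $\tau_k$ remove the old margin, impose the new margin $e_k$, and cancel the estimated prediction error.

Let $\mathcal H_k$ be generated by $x[0],\dots,x[k]$, the controller's seed, and the keys of all earlier epochs. It contains everything the controller knows. Set $\bar\eta_k=\mathbb E\{\eta_k\mid\mathcal H_k\}$.

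**Proposition 3.** Suppose that the epoch is accepted and $\mathcal E$ holds. Given $\mathcal H_k$, the vector $\eta_k$ is Gaussian with covariance at most $2S_k^{-1}$. Moreover, throughout the epoch,
$$\|\eta_k-\vartheta\|_{S_k}\le CZ,\qquad \|\bar\eta_k-\vartheta\|_{S_k}\le C\chi Z,$$
where $Z\ge1$ satisfies $\mathbb P\{Z^2>C(L+t)\mid\mathcal H_N\}\le3e^{-t}$ for all $t\ge0$.

*Proof.* See Appendix III. ∎

The bound on the part of the error that the controller can predict carries the extra factor $\chi$. Only this part needs a first-order margin.

**Theorem 1.** The keyed filter is safe. For every $\Theta\in\mathcal M(s,b)$, every nominal controller, and every $T\ge2$,
$$R_T\le M_T+C\big(\rho\sqrt T\log^3T+\log^{11}T\big).\tag{5}$$
Furthermore, with probability at least $1-4N^{-2}$, every step of $[N,2N)$ without an alarm satisfies
$$\mathbb P\{x[k+1]\notin\mathcal X\mid\mathcal H_k\}\le\delta-\varepsilon^2.\tag{6}$$

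*Proof.* See Appendix IV. ∎

**Remark 1.** Inequality (6) bounds the risk conditionally on the entire state history, so it is stronger than Definition 1. If a backup feedback with risk at most $\delta_0$ is available, it can be applied during alarms. The same proof then gives $\mathbb P\{x[k+1]\notin\mathcal X\}\le\delta$ at every step.

### A. Necessity of Constraint Tightening

The lower bound holds near any system that can be held on the constraint boundary without losing stability.

**Assumption 2.** We have $\|\Theta\|_F<s$, and there is a $K$ such that $A+BK$ is Schur stable and $H(A+BK)=0$.

Such a $K$ always exists when $\operatorname{rank}B=n$. In the next theorem, constants may also depend on $\|K\|$ and $\sum_j\|(A+BK)^j\|$.

**Theorem 2.** Under Assumptions 1 and 2, there is a memoryless randomized nominal controller for which the following hold for all large $T$.

- a: There is an $A'$ with $\|A'-A\|\le T^{-1/2}$ and $[A'\ B]\in\mathcal M(s,b)$ such that every safe filter satisfies
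$$\max\{R_T(A,B),R_T(A',B)\}\ge c\rho\sqrt T-C.$$
- b: For deterministic safe filters, part a holds with $\rho$ replaced by $1$. The same is true for randomized filters that must remain safe when the controller also observes past filtered inputs.
- c: Both of our filters have $M_T\le C$ on every $[A'\ B]\in\mathcal M(s,b)$ with $\|A'-A\|\le T^{-1/2}$.

*Proof.* See Appendix V. ∎

By part c, the upper and lower bounds apply to the same closed loops. For a scalar system, the key therefore reduces the excess intervention from order $\sqrt T$ to $\mathcal O(\log^{11}T)$. Feeding the filtered input back to the nominal controller removes this gain.

## V. Unknown Process Noise Covariance

Now let $H$ be a single row. Suppose that $W$ is unknown, with $\bar r^{-1}I\preceq W\preceq\bar rI$ for a known $\bar r$, on which constants may depend. Assumption 1.a is then automatic, and $\rho$ is defined after whitening by the true $W$.

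Let $q=\Phi^{-1}(1-\delta)$, and let $q_N$ be the $(1-\delta)$-quantile of Student's distribution with $N/2$ degrees of freedom. A filter that knows $(A,B)$ but not $W$ can compute
$$\tilde\sigma^2=\frac2N\sum_{t=N/2}^{N-1}(Hw[t])^2$$
and project onto
$$\{u\mid H(Ax[k]+Bu)\le h-q_N\tilde\sigma\}.\tag{7}$$
Its risk is exactly $\delta$ when the constraint is always active. We use it as the benchmark in this section.

Our filter forms the residuals $\hat w[t]=x[t+1]-\hat\Theta z[t]$ and
$$\hat W=\frac2N\sum_{t=N/2}^{N-1}\hat w[t]\hat w[t]^\top+\varepsilon^2I.$$
Acceptance now also requires $(2\bar r)^{-1}I\preceq\hat W\preceq2\bar rI$. The filter runs (2)–(4) as if the covariance were $(q_N/q)^2\hat W$, in coordinates that whiten this matrix.

**Theorem 3.** This filter is safe for all such $W$. It satisfies (5) when $u^\circ[k]$ is the projection onto (7).

*Proof.* See Appendix VI. ∎

## VI. Conclusions

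The first-order margin of a learning safety filter pays for the estimation error that the nominal controller can predict. A secret initial estimate removes this margin when $\rho=0$, and no filter can remove it when $\rho>0$. These are statements about rates: we have not optimized $N_0$ or the logarithmic factors. Input constraints, and unknown covariance with several facets, remain open.

## Appendix I. Useful Lemmas

**Lemma 1.**

- a: $f(\mu)$ is a nondecreasing function of $H\mu$, so $\nabla f\in\mathcal R$. Also, $\|\nabla f\|\le1$, $\|\nabla^2f\|\le1$, and $-\log(1-f)$ is convex.
- b: $\|\nabla f(\mu)\|\ge c$ whenever $(\delta+\delta_0)/2\le f(\mu)\le\delta$.
- c: The gradients of $f$ on $\{f=\delta\}$ span $\mathcal R$.
- d: For each model in $\mathcal M(2s,b/2)$, there is a $P$ with $HBP=H$ and $\|P\|\le2/b$.

*Proof.* a: Monotonicity is immediate. The first two derivatives along a unit vector $a$ are the integrals of $a^\top w$ and $(a^\top w)^2-1$ over the event $\{\mu+w\notin\mathcal X\}$. Both variables are centered, so each integral is at most half the mean absolute value, and hence at most one, in magnitude. Convexity holds because convolutions of log-concave functions are log-concave [16].

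b: Since $\delta<1/2$, we have $\{f\le\delta\}\subseteq\mathcal X$. Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. As $H\mu\le h$, there is thus a $\mu'$ with $H\mu'\le H\mu_0$ and $\|\mu'-\mu\|\le C$. Then $f(\mu')\le\delta_0$, and the gradient inequality for $-\log(1-f)$ gives the claim.

c: The convex set $\{f\le\delta\}$ is the intersection of its supporting half-spaces, whose normals are these gradients. If $x$ is orthogonal to all of them, the set contains a line parallel to $x$. That line lies in $\mathcal X$, so $Hx=0$.

d: Take $P=(\Pi B)^+$, where $\Pi$ is the orthogonal projector onto $\mathcal R$. ∎

**Lemma 2** ([18, Theorem 1 and Lemma 11]). Let $\phi_j$ be predictable, let $\zeta_j$ be conditionally centered and 1-sub-Gaussian, and let $S_k=I+\sum_{j<k}\phi_j\phi_j^\top$. With probability at least $1-e^{-t}$,
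$$\Big\|\sum_{j<k}\phi_j\zeta_j\Big\|_{S_k^{-1}}^2\le\log\det S_k+2t\quad\text{for all }k.$$
If all $\|\phi_j\|\le1$, then $\sum_{j<k}\phi_j^\top S_j^{-1}\phi_j\le2\log\det S_k$.

Below, sums of the filter's variables run over the intervention steps of one epoch. Set $\gamma_k=y_k^\top Bv_k$. Substituting the dynamics and (3) shows that the residual in (4) equals
$$\phi_k^\top(\vartheta-\eta_k)+(\gamma_k-1)\tau_k+y_k^\top w[k].\tag{8}$$

**Lemma 3.** At every step without an alarm, (2) is feasible and $\|\hat z[k]\|\le CL$. At intervention steps,
$$G_k\ge c,\quad \|v_k\|\le C,\quad y_k^\top\hat Bv_k=1,\quad \|\hat Bv_k-y_k\|\le C\rho(\hat B),$$
$$\bar u[k]-\hat u[k]=\lambda_k\hat B^\top y_k\quad\text{with }0\le\lambda_k\le CL,$$
$$\ell_k\le CL^{-2},\quad \sum\ell_k\le CL,\quad e_k\le CL^{-1/3}.$$
Whether or not $\mathcal E$ holds, $\mathbb E\{\|u[k]-\bar u[k]\|^2\mid\mathcal H_N\}\le N^C$.

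*Proof.* With $\hat P$ from Lemma 1.d, the input $\hat P(\mu_0-\hat Ax[k])$ is strictly feasible and has norm at most $CL$. This bounds $\hat z[k]$. At an intervention step the constraint is active, so Lemma 1.b bounds $G_k$. The optimality conditions and $\|\hat B^\top y_k\|\ge b/2$ give the statement on $\lambda_k$.

Let $\hat\Pi=\hat B\hat B^+$. The claims on $v_k$ follow from $\|\hat\Pi y_k\|\ge b/(4s)$ and
$$\|\hat Bv_k-y_k\|=\|(I-\hat\Pi)y_k\|/\|\hat\Pi y_k\|.$$
The claims on $\ell_k$ and $e_k$ follow from $\|\phi_k\|\le C/L$ and Lemma 2.

Finally, (8) is at most $CL+C\sqrt{\ell_k}\|\eta_k\|_{S_k}+\|w[k]\|$ in magnitude. Hence
$$\|\eta_{k+1}\|_{S_{k+1}}\le(1+C\ell_k)\|\eta_k\|_{S_k}+CL+\|w[k]\|.$$
Since $\prod(1+C\ell_k)\le N^C$, the moment bound follows. ∎

## Appendix II. Proof of Proposition 1

Define
$$\mathcal E=\Big\{\Big\|\sum_tw[t]z[t]^\top V^{-1/2}\Big\|_F^2\le n(\log\det V+2L^2)\Big\}.$$
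Applying Lemma 2 to each row gives $\mathbb P\{\mathcal E^c\}\le ne^{-L^2}$. We have $\hat\Theta-\Theta=(\sum_tw[t]z[t]^\top-\Theta)V^{-1}$. So $\mathcal E$ and (1) give $\|(\hat\Theta-\Theta)V^{1/2}\|_F\le CL$, and therefore
$$\|\hat\Theta-\Theta\|_F\le CL^{3/2}/\sqrt N\le L^2/\sqrt N.\qquad∎$$

## Appendix III. Proof of Proposition 3

Acceptance and $\mathcal E$ are $\mathcal H_N$-measurable. On these events, Proposition 1 and Lemma 3 give
$$\|\vartheta\|\le\varepsilon,\quad \|(\Theta-\hat\Theta)\hat z[k]\|\le\frac\varepsilon2,\quad |\gamma_k-1|\le\frac{CL^2}{\sqrt N},\quad \|Bv_k-y_k\|\le C\chi.\tag{9}$$
Define
$$U_k=\sum_{j<k}\phi_jy_j^\top w[j],\qquad U_k'=\chi^{-1}\sum_{j<k}\phi_j(Bv_j-y_j)^\top w[j],$$
$$Z=1+\|\xi\|+\max_k\|U_k\|_{S_k^{-1}}+\max_k\|U'_k\|_{S_k^{-1}}.$$
The tail bound for $Z$ follows from Lemma 2, the bound $\log\det S_k\le CL$, and the Gaussian tail of $\xi$.

*The filter's error.* Multiplying (4) by $S_{k+1}$, using (8), and summing gives
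$$S_k(\eta_k-\vartheta)=\xi+U_k-\vartheta+\psi_k,\qquad \psi_k:=\sum_{j<k}\phi_j(\gamma_j-1)\tau_j.\tag{10}$$
Let $\Gamma=\max_k\|\eta_k-\vartheta\|_{S_k}$. Then $|\tau_j|\le C\varepsilon+e_j+\sqrt{\ell_j}\,\Gamma$. Lemma 3 gives $\sum e_j^2\le CL^3$, so $\sum\tau_j^2\le C(L^8+L\Gamma^2)$.

For any scalars $a_j$, we have $\|\sum_{j<k}\phi_ja_j\|_{S_k^{-1}}^2\le\sum a_j^2$. Therefore
$$\|\psi_k\|_{S_k^{-1}}\le\frac{CL^2}{\sqrt N}\big(L^4+\sqrt L\,\Gamma\big)\le CL^2\varepsilon+\varepsilon\Gamma.$$
Inserting this in (10) gives $\Gamma\le CZ$. It follows that $\|\psi_k\|_{S_k^{-1}}\le C\chi Z$.

*The controller's uncertainty.* The key appears neither in (2) nor in the increment in (4). By induction, the decision to intervene and the quantities $\hat z[k],G_k,y_k,v_k,\phi_k,e_k,\eta_k-\xi$ are all $\mathcal H_k$-measurable. At an intervention step, $x[k+1]$ is thus an $\mathcal H_k$-measurable vector plus
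$$-Bv_k\phi_k^\top\xi+w[k].$$
Other steps give no information about $\xi$. By Bayes' formula, $\xi$ is Gaussian given $\mathcal H_k$, with precision and mean
$$Q_k=I+\sum_{j<k}\|Bv_j\|^2\phi_j\phi_j^\top,\qquad Q_k^{-1}\Big((Q_k-I)\xi-\sum_{j<k}\phi_j(Bv_j)^\top w[j]\Big).$$
Consequently,
$$Q_k(\eta_k-\bar\eta_k)=\xi+U_k+\chi U_k'.\tag{11}$$
Since $\|Bv_j\|\ge\gamma_j$, (9) gives
$$Q_k\succeq S_k/2,\qquad -C\chi S_k\preceq Q_k-S_k\preceq C\chi S_k.$$
The first inequality proves the covariance bound. With (11), it also gives $\|\eta_k-\bar\eta_k\|_{S_k}\le CZ$.

*Cancellation.* Subtracting (11) from (10) removes the leading term $\xi+U_k$:
$$S_k(\bar\eta_k-\vartheta)=-\vartheta+\psi_k-\chi U_k'+(Q_k-S_k)(\eta_k-\bar\eta_k).$$
Each term on the right has $S_k^{-1}$-norm at most $C\chi Z$. ∎

## Appendix IV. Proofs of Theorem 1 and Proposition 2

Consider an accepted epoch on $\mathcal E$. At an intervention step, let $\beta_k=\phi_k^\top(\bar\eta_k-\vartheta)$. Proposition 3 and $\varepsilon^2+\ell_k\le e_k/L$ give
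$$|\beta_k|\le C\chi Z\sqrt{\ell_k},\qquad \mathbb E\{\varepsilon^2+\tau_k^2\mid\mathcal H_k\}\le C(e_k/L+e_k^2+\beta_k^2).\tag{12}$$

*Safety.* If there is neither an alarm nor an intervention, (2) and (9) give $f(\Theta z[k])\le\delta-\varepsilon/2$.

At an intervention step, expand $f$ about $\hat\Theta\hat z[k]$, where it equals $\delta-\varepsilon$:
$$\begin{aligned}f(\Theta z[k])&\le\delta-\varepsilon+G_k(\phi_k^\top\vartheta+\gamma_k\tau_k)+C(\varepsilon^2+\tau_k^2)\\&\le\delta-G_k\big(e_k+\phi_k^\top(\eta_k-\vartheta)\big)+C(\varepsilon^2+\tau_k^2).\end{aligned}$$
On the $\mathcal H_k$-measurable event $|\beta_k|\le e_k/2$, conditional expectation and (12) yield
$$\mathbb P\{x[k+1]\notin\mathcal X\mid\mathcal H_k\}\le\delta-\tfrac12G_ke_k+CL^{-1/3}e_k\le\delta-\varepsilon^2.\tag{13}$$
The last step uses $G_k\ge c$ and $e_k\ge L\varepsilon^2$.

With conditional probability at least $1-3N^{-2}$, we have $Z\le C\sqrt L$. By (12), this implies $|\beta_k|\le e_k/2$ throughout the epoch. Including the failure probability of $\mathcal E$ proves (6). Since $4N^{-2}\le\varepsilon^2$, the filter is safe.

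*Excess intervention.* A step with neither an alarm nor an intervention has $r_k\le0$. At an intervention step, let $d=u^\circ[k]-\hat u[k]$. The input $u^\circ[k]$ has risk at most $\delta$. The gradient inequality for $-\log(1-f)$ at $\hat\Theta\hat z[k]$ therefore gives
$$\phi_k^\top\vartheta+y_k^\top Bd\le\varepsilon/G_k+C\varepsilon^2.$$
By Lemma 3,
$$r_k=-2\lambda_k\tau_k+\|v_k\|^2\tau_k^2+2\lambda_ky_k^\top\hat Bd-\|d\|^2.$$
Also, $2\lambda_k\|\hat B-B\|\|d\|-\|d\|^2\le CL^6/N\le\varepsilon^2$. Combining these facts,
$$r_k\le2\lambda_k(\varepsilon/G_k-\phi_k^\top\vartheta-\tau_k)+C\tau_k^2+CL\varepsilon^2.\tag{14}$$
Substituting (3) and using (12) gives
$$\mathbb E\{r_k\mid\mathcal H_k\}\le CL(e_k+|\beta_k|)+C\beta_k^2.$$

We have $\sum\ell_k\le CL$, $\sum\sqrt{\ell_k}\le C\sqrt{NL}$, $N\varepsilon^2=L^8$, and $\mathbb E\{Z^2\mid\mathcal H_N\}\le CL$. The singular value bounds give $\|\hat B\hat B^+-BB^+\|\le C\|\hat B-B\|$, so $\chi\le\rho+CL^6/\sqrt N$. The epoch's steps without alarms thus contribute at most
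$$CL\big(L^{7/6}\chi\sqrt N+L^9\big)\le C\big(\rho\sqrt NL^3+L^{10}\big).$$
On $\mathcal E^c$, Lemma 3 bounds their expected contribution by $N^Ce^{-L^2}\le C$. Summing over epochs proves (5).

For Proposition 2, (9) gives risk at most $\delta-\varepsilon/2$ on $\mathcal E$, which proves safety. The derivation of (14) also holds with $\tau_k=0$ and gives $r_k\le CL\varepsilon$. Summing as above completes the proof. ∎

## Appendix V. Proof of Theorem 2

*Step 1: the controller and the alternative system.* For part a with $\rho>0$, let $\nu$ attain the maximum defining $\rho$. By Lemma 1.c, fix a basis of $\mathcal R$ consisting of gradients on $\{f=\delta\}$. After possibly negating $\nu$, one of them, $y=\nabla f(\mu_1)$, satisfies $y^\top\nu\ge c\rho$. If $\rho=0$, take any such $y$ and $\nu=0$. For part b, keep $y$ and take $\nu=y/\|y\|$, so that $y^\top\nu\ge c$.

Take $P$ from Lemma 1.d and set
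$$\lambda=\frac1{2+2s^2},\qquad \alpha=\frac{\delta-\delta_0}{2s\sqrt m}.$$
With $g[k]$ independent and uniform on $\{\pm1\}^m$, the controller is
$$\bar u[k]=Kx[k]+\begin{cases}P\mu_0+\alpha g[k],&k\text{ even},\\ P\mu_1+\tfrac\lambda2B^\top y,&k\text{ odd}.\end{cases}$$
For $(A,B)$, the even inputs have risk at most $(\delta+\delta_0)/2$, so $u^\circ[k]=\bar u[k]$. At odd steps, the optimality conditions give $u^\circ[k]=Kx[k]+P\mu_1$. In this appendix, $u^\circ$ always refers to $(A,B)$.

Let column $i$ be the longest column of $B$, and let $a$ be its unit direction. Define
$$A'=A+\kappa\nu a^\top,\qquad \kappa=\kappa_0/\sqrt T,\qquad \Delta_k=\kappa\nu a^\top x[k],$$
where $\kappa_0\le1$ is a small constant chosen below. Primes denote quantities for $(A',B)$. For large $T$, this system lies in $\mathcal M(s,b)$ and $A'+BK$ is uniformly stable.

*Step 2: unused risk costs intervention.* Let $d_k=u[k]-u^\circ[k]$. Without an alarm, set
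$$D_k=\|d_k\|^2,\qquad p_k=f(\Theta z[k]),\qquad p_k'=f(\Theta z[k]+\Delta_k).$$
With an alarm, set $D_k=1$ and $p_k=p_k'=0$. In both cases $\|d_k\|^2\le CD_k$.

Consider an odd step without an alarm. The input $u^\circ[k]-P\Delta_k$ has risk $\delta$ for the primed system. Comparing with it, and then expanding $f$ about $\mu_1$, gives
$$r_k'\ge\|d_k\|^2-\lambda y^\top(Bd_k+\Delta_k)-C\|\Delta_k\|^2,$$
$$p_k'\ge\delta+y^\top(Bd_k+\Delta_k)-s^2\|d_k\|^2-\|\Delta_k\|^2.$$
Hence
$$r_k'\ge\tfrac12D_k+\lambda(\delta-p_k')-C\|\Delta_k\|^2.$$
This also holds with an alarm. At even steps it holds without the middle term. The unprimed inequalities are the case $\Delta_k=0$.

Under either system, stability gives
$$\sum_{k<T}\|x[k]\|^2\le C\sum_{k<T}(1+D_k+\|w[k]\|^2).\tag{15}$$
Write $\bar D_k=\mathbb ED_k$, $s_k=\delta-\mathbb Ep_k$, and $s_k'=\delta-\mathbb E'p_k'$. Safety gives $s_k,s_k'\ge0$. Summing the inequalities above and using (15), for large $T$,
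$$R_T\ge\tfrac12\sum_{k<T}\bar D_k+\lambda\sum_{k<T\text{ odd}}s_k,\qquad R_T'\ge\lambda\sum_{k<T\text{ odd}}s_k'-C.\tag{16}$$
If $\sum\bar D_k>T$, we are done. Otherwise, (15) gives $\sum_{k<T}\mathbb E\|x[k]\|^2\le CT$.

*Step 3: the controller can compute the likelihood ratio.* With $w[t]=x[t+1]-\Theta z[t]$, the density of the primed law with respect to the unprimed law, up to time $k$, is
$$\Lambda_k=\exp\sum_{t<k}\big(\Delta_t^\top w[t]-\tfrac12\|\Delta_t\|^2\big).$$
In part a, $B^\top\nu=0$, so $\Lambda_k$ is a function of the states. In part b, the controller observes the past inputs or can recompute them. In every case, it can compute $\Lambda_k$ at time $k$.

The relative entropy of the unprimed law from the primed law is $\frac12\sum\mathbb E\|\Delta_t\|^2\le C\kappa_0^2$. Choose $\kappa_0$ so that this is at most $1/8$. Pinsker's inequality then gives $\mathbb E\min(1,\Lambda_j)\ge3/4$.

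For odd $k<T$, put $j=k-1$ and
$$Y_j=\min(1,\Lambda_j)\,\mathbf 1\{\|x[j]\|\le C_0\}.$$
By Markov's inequality, $\sum_j\mathbb EY_j\ge T/4$ for a large enough constant $C_0$.

*Step 4: safety forces unused risk.* Let $\varsigma=g_i[j]$. Suppose that the controller can compute $Y\in[-1,1]$ before drawing $g[j]$. Another admissible controller behaves identically, except that it draws $\varsigma$ with conditional mean $Y$. Safety for that controller reads $\mathbb E\{(1+Y\varsigma)p_k\}\le\delta$, or
$$\mathbb E\{Y\varsigma(p_k-\delta)\}\le s_k.$$
Use $Y=-Y_j$ for the unprimed system and $Y=Y_j/\Lambda_j$ for the primed one. Changing measure and adding gives
$$s_k+s_k'\ge\mathbb E\{Y_j\varsigma(p_k'-p_k)\}+\mathbb E\{Y_j\varsigma(\Lambda_k/\Lambda_j-1)(p_k'-\delta)\}.\tag{17}$$

The dynamics give
$$x[k]=(A+BK)x[j]+B(P\mu_0+\alpha g[j]+d_j)+w[j].$$
Since $\|x[j]\|\le C_0$ when $Y_j>0$, it follows that
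$$\mathbb E\{Y_j\varsigma a^\top x[k]\}\ge c\,\mathbb EY_j-C\bar D_j^{1/2},\qquad \mathbb E\{Y_j\|\Delta_k\|^2\}\le C\kappa^2(1+\bar D_j),$$
$$\mathbb E\{Y_j(\Lambda_k/\Lambda_j-1)^2\}\le e^{\kappa^2C_0^2}-1\le C\kappa^2.$$
With or without an alarm, Lemma 1.a gives
$$|p_k'-p_k-y^\top\Delta_k|\le C\|\Delta_k\|D_k^{1/2}+\|\Delta_k\|^2,\qquad |p_k'-\delta|\le CD_k^{1/2}+\|\Delta_k\|.$$
Insert these bounds in (17). The Cauchy–Schwarz and Young inequalities give, for large $T$,
$$\begin{aligned}s_k+s_k'&\ge c\kappa(y^\top\nu)\mathbb EY_j-C\kappa\big(\bar D_j^{1/2}+(1+\bar D_j)^{1/2}\bar D_k^{1/2}\big)-C\kappa^2(1+\bar D_j)\\&\ge c\kappa(y^\top\nu)\mathbb EY_j-\tfrac12(\bar D_j+\bar D_k)-C\kappa^2.\end{aligned}$$
Summing and using (16) yields
$$R_T+R_T'\ge c(y^\top\nu)\sqrt T-C.$$
This proves parts a and b.

*Step 5: alarms.* Fix any system in part c and an epoch with $C\le N\le T$. Lemma 3 and stability give $\mathbb E\|x[N/4]\|\le N^C$. Thus, with probability $1-\mathcal O(N^{-2})$, we have $\|x[N/4]\|\le N^{C+2}$, and the following hold in the three epochs covering $[N/4,2N)$:

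- the event $\mathcal E$ occurs;
- $\|w[k]\|\le C\sqrt L$ at every step;
- $Z\le C\sqrt L$ whenever the keyed filter accepts the epoch.

On this event, consider a step without an alarm. By Proposition 1, the input $Kx[k]+P\mu_0$ and the even nominal inputs have estimated risk at most $(\delta+\delta_0)/2+CL^3/\sqrt N$. They are therefore feasible for (2). Proposition 3 also gives $|\tau_k|\le C$.

So, with or without alarms, $u[k]=\bar u[k]$ at even steps and $\|u[k]-Kx[k]\|\le C$ at all steps. Stability now gives
$$\|z[k]\|+\|\bar u[k]\|\le C\sqrt L\le L\qquad\text{on }[N/2,2N).$$

For even $k$, write $(x[k],\bar u[k])=o_k+\zeta_k$, where
$$\zeta_k=(w[k-1],\,Kw[k-1]+\alpha g[k])$$
and $o_k$ is determined before $w[k-1]$. The $\zeta_k$ are i.i.d., centered, and sub-Gaussian, with covariance at least $cI$.

Sum over even $k\in[N/2,N)$. Bernstein's inequality gives $\sum\zeta_k\zeta_k^\top\succeq cNI$. The sub-Gaussian Azuma inequality, applied with $o_k$ truncated at norm $C\sqrt L$, gives $\|\sum o_k\zeta_k^\top\|\le CL\sqrt N$. Both hold outside an event of probability $\mathcal O(N^{-2})$. Hence $cNI\preceq V\preceq CNLI$, and Proposition 1 shows that the epoch is accepted.

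The epoch therefore contains an alarm with probability $\mathcal O(N^{-2})$ and contributes $\mathcal O(1/N)$ to $M_T$. Summing proves part c. ∎

## Appendix VI. Proof of Theorem 3

Let $\tilde W=(2/N)\sum_tw[t]w[t]^\top$, $\sigma^2=HWH^\top$, and $\hat\sigma^2=H\hat WH^\top$. In the definition of $\mathcal E$, multiply the bound by $\bar r$ and also require $\|\tilde W-W\|\le L^2/\sqrt N$. Lemma 2 and Bernstein's inequality give $\mathbb P\{\mathcal E^c\}\le Ce^{-L^2}$.

Consider an accepted epoch on $\mathcal E$. Expanding $\hat w[t]=w[t]-(\hat\Theta-\Theta)z[t]$ and using the bounds in Appendix II gives
$$\Big\|\sum_t\big(\hat w[t]\hat w[t]^\top-w[t]w[t]^\top\big)\Big\|\le CL^2.$$
Hence $\tilde W\preceq\hat W\preceq\tilde W+2\varepsilon^2I$ and $0\le\hat\sigma-\tilde\sigma\le C\varepsilon^2$.

The change of coordinates is $\mathcal H_N$-measurable, and both it and its inverse are bounded. Lemma 3 and (9) therefore remain valid. Since $q_N=q+\mathcal O(1/N)$, the true covariance in the new coordinates, say $W_*$, satisfies $\|W_*-I\|\le\varepsilon$. Also, $|\rho(\hat B)-\rho|\le C\varepsilon$.

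In Appendix III, replace $\|Bv_j\|^2$ by $(Bv_j)^\top W_*^{-1}Bv_j$ in $Q_k$, and replace $Bv_j$ by $W_*^{-1}Bv_j$ in $U_k'$. Then (10) and (11) hold exactly. The coefficients change by $\mathcal O(\varepsilon)$, so Proposition 3 and (12) still hold.

Appendix IV now proves (5) against the threshold $h-q_N\hat\sigma$. Moving the threshold to that of (7) changes each $r_k$ by at most $CL\varepsilon^2$. This is absorbed in (5).

For safety, let $m_k$ be the signed distance of $\Theta z[k]$ beyond the hyperplane $H\mu=h-q_N\hat\sigma$, measured in the new coordinates. The true risk is $F(m_k)$ for an increasing function $F$ with $F'(0)\ge c$, $|F'|+|F''|\le C$, and
$$F(0)=\Phi(-q_N\hat\sigma/\sigma)\le\tilde\delta:=\Phi(-q_N\tilde\sigma/\sigma).$$
With neither an alarm nor an intervention, $m_k\le-\varepsilon/2$. At an intervention step, $\hat\Theta\hat z[k]$ has signed distance $-\varepsilon/G_k+\mathcal O(\varepsilon^2)$, so
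$$m_k\le-e_k-\phi_k^\top(\eta_k-\vartheta)+C(\varepsilon^2+\tau_k^2),\qquad m_k^2\le C(\varepsilon^2+\tau_k^2).$$

Expand $F$ about zero and argue as in (13). Outside an event of probability $4N^{-2}$, the conditional probability of a violation without an alarm is at most $\tilde\delta-\varepsilon^2$. This includes alarm steps, because $\tilde\delta\ge\delta/2$ on $\mathcal E$.

Finally, $\mathbb E\tilde\delta=\delta$ by the definition of Student's distribution. The unconditional probability is therefore at most
$$\delta-\varepsilon^2(1-4N^{-2})+4N^{-2}\le\delta.\qquad∎$$
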